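# Lower Bounds on Computation Units for Approximating Ridge Functions by Deep Convolutional Neural Networks with Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hou approximate ridge functions $g(\xi\cdot x)$ of $d$ variables by three-channel ReLU convolutional networks with downsampling, using order $d^2$ computation units. We determine how far this number can be reduced when the filter size is fixed, $\|\xi\|_2\le1$, and the error is measured uniformly on $[-1,1]^d$. For Lipschitz-$\alpha$ profiles and fixed accuracy, the worst-case cost is $\Theta(d\log d)$ units with any number of channels from two to infinity. The lower bound puts no restriction on the depth, weights, biases or downsampling sets. One channel is strictly weaker: it needs $\Omega(d\log d\log\log d)$ units, and $O(d\log^3d)$ suffice. For the profile $t^2$ and at least three channels, we find the exact order jointly in the dimension, the accuracy and the number of channels. The upper bounds use position-dependent biases.

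## 1. Introduction

A convolutional layer applies the same filter at every position. This saves parameters, but a simple operation may then occupy many neurons. Ridge functions are a basic example. A fully connected network obtains $\xi\cdot x$ with one neuron. A network with local connections and unshared weights obtains it with $O(d)$ neurons arranged in a tree.

Convolutional constructions are more expensive. For a fixed filter size, Zhou's single-channel networks [2, 3] use order $d^2$ neurons. Liu and Hou [1] studied multichannel deep convolutional neural networks (MDCNNs) with downsampling, and measured their cost by the number of *computation units*, that is, hidden neurons. Their Theorem 6 uses three channels, filters of size $K+1$, and

$$2(\lceil d/K\rceil-1)d+3T+6 \tag{1}$$

units, where $T$ is the number of linear pieces spent on $g$. We ask whether the quadratic term is necessary, and whether several channels really save units.

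Throughout, $K\ge1$ is fixed, $d\ge2$, $\sigma(t)=\max\{t,0\}$ and $\Omega=[-1,1]^d$. The Euclidean unit ball is $\mathbb B^d$, and logarithms have base 2. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $K$, and on $\alpha$ where it occurs. For $w\in\mathbb R^{K+1}$ and $y\in\mathbb R^W$, the convolution $w*y\in\mathbb R^{W+K}$ has entries $\sum_jw_{i-j+1}y_j$.

**Definition 1** (MDCNNs with downsampling [1]). Put $d_0=d$, $C_0=1$ and $h^{(0)}_1(x)=x$. Layer $l\in[L]$ has $C_l$ channels, filters $w^{(l)}_{j,i}\in\mathbb R^{K+1}$, biases $b^{(l)}_j\in\mathbb R^{d_{l-1}+K}$, and a nonempty downsampling set $S_l\subset[d_{l-1}+K]$. Its width is $d_l=|S_l|$, and

$$h^{(l)}_j(x)=D_{S_l}\,\sigma\Big(\sum_{i=1}^{C_{l-1}}w^{(l)}_{j,i}*h^{(l-1)}_i(x)-b^{(l)}_j\Big),\qquad j\in[C_l], \tag{2}$$

where $D_S$ keeps the entries indexed by $S$. The output $F$ is any linear combination of the entries of layer $L$. The number of computation units is $\mathscr U=\sum_{l=1}^Ld_lC_l$.

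**Definition 2** (cost). For $C\in\{1,2,\dots,\infty\}$, let $\mathscr U_C(g,\xi,\varepsilon)$ be the least $\mathscr U$ among MDCNNs with all $C_l\le C$ and

$$\sup_{x\in\Omega}|F(x)-g(\xi\cdot x)|\le\varepsilon. \tag{3}$$

*Remark 3.* The whole architecture may depend on $g$, $\xi$ and $\varepsilon$. The definitions in [1] allow position-dependent biases and arbitrary downsampling sets, although the constructions there need neither. Our upper bounds use this freedom. Our lower bounds cover the full model, and hence also networks with tied biases or regular strides.

This paper contains the following results.

(i) A lower bound for any number of channels. For most directions $\xi$, it shows that $\sin(\xi\cdot x)$ needs $\Omega(d\log d)$ units at accuracy $1/2$. Weight sharing therefore forces a superlinear cost.

(ii) Constructions that match this bound for Lipschitz-$\alpha$ profiles when $C\ge2$ and $d^{-\alpha/2}\le\varepsilon\le1$. For the profile $t^2$ we obtain the exact order for all $C\ge3$ and $0<\varepsilon\le1$.

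(iii) A separation between one channel and two. For the same Lipschitz-$\alpha$ problem, one channel costs more by a factor between $\log\log d$ and $\log^2d$, up to constants.

Section 2 states the results and relates them to earlier work. Section 3 contains the proofs, and Section 4 lists what remains open.

## 2. Main Results

The lower bounds depend on the profile through a single quantity.

**Definition 4** (flat length). For $g:\mathbb R\to\mathbb R$, let $\lambda(g,\varepsilon)$ be the supremum of the lengths of intervals on which $g$ is uniformly within $\varepsilon$ of an affine function.

Let $\mathrm{Lip}_\alpha$, $0<\alpha\le1$, consist of the functions with $|g(s)-g(t)|\le|s-t|^\alpha$ on $\mathbb R$. Comparing values at three equally spaced points gives three examples:

- $\lambda(t^2,\varepsilon)\le\sqrt{8\varepsilon}$.
- $\lambda(\sin,\varepsilon)\le4\pi$ for $\varepsilon<1$.
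- If $(h/2)^\alpha=3\varepsilon$, then $g_\varepsilon(t)=\operatorname{dist}(t,h\mathbb Z)^\alpha$ lies in $\mathrm{Lip}_\alpha$, and $\lambda(g_\varepsilon,\varepsilon)\le2h=4(3\varepsilon)^{1/\alpha}$.

### 2.1. Networks with Several Channels

**Theorem 5.** *There are $c,n_*,d_*>0$, depending only on $K$, with the following property. Let $d\ge d_*$, $n\ge n_*$ and $1\le C\le\infty$. For every $\xi\in\mathbb B^d$ outside a set of relative volume at most $2^{-d}$, and all $g,\varepsilon$ with*

$$\lambda(g,\varepsilon)\le2^{-n}\sqrt d, \tag{4}$$

*we have*

$$\mathscr U_C(g,\xi,\varepsilon)\ge c\,d\,\min\Big\{n,\ \log d+\frac d{C^2}\Big\}. \tag{5}$$

**Theorem 6.** *Let $2\le C\le\infty$, $\xi\in\mathbb R^d$ and $\eta>0$. There is an MDCNN with at most $C$ channels and*

$$O\Big(d\,\min\Big\{\log\Big(2+\frac{\|\xi\|_1}{\eta}\Big),\ \log d+\frac d{C^2}\Big\}\Big)$$

*units whose last layer is a single unit. On $\Omega$ this unit equals $\xi'\cdot x$ plus a constant, where $\|\xi'-\xi\|_1\le\eta$.*

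**Corollary 7.** *Let $d$ be sufficiently large in terms of $K$ and $\alpha$.*

*(a) For $2\le C\le\infty$ and $d^{-\alpha/2}\le\varepsilon\le1$,*

$$\sup_{g\in\mathrm{Lip}_\alpha,\ \xi\in\mathbb B^d}\mathscr U_C(g,\xi,\varepsilon)\asymp d\log d. \tag{6}$$

*(b) For $3\le C\le\infty$ and $0<\varepsilon\le1$,*

$$\sup_{\xi\in\mathbb B^d}\mathscr U_C(t^2,\xi,\varepsilon)\asymp d\min\Big\{\log\frac d\varepsilon,\ \log d+\frac d{C^2}\Big\}+\log\frac1\varepsilon. \tag{7}$$

So the quadratic term in (1) can be avoided at moderate accuracy. With a bounded number of channels, it is necessary for $t^2$ once $\varepsilon\le2^{-d}$.

*Remark 8* (normalization). Theorem 6 of [1] is stated for $\xi\in\mathbb B^d$ and $x\in\Omega$. Its proof uses $|\xi\cdot x|\le1$, whereas these assumptions give only $|\xi\cdot x|\le\sqrt d$. We keep the assumptions and define $g$ on $\mathbb R$.

One may instead require $\|\xi\|_1\le1$. The order in (6) then becomes $d\log(1/\varepsilon)$, for $C\ge2$ and $d^{-\alpha}\le\varepsilon\le\varepsilon_0(K,\alpha)$. For the lower bound, apply Theorem 5 to $g_\varepsilon(t/\sqrt d)$ and note that $\|\xi/\sqrt d\|_1\le1$ on $\mathbb B^d$. The upper bound follows from Theorem 6 as in the proof of Corollary 7(a), with $g$ interpolated on $[-2,2]$.

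### 2.2. Networks with One Channel

**Theorem 9.** *There are $c,n_*>0$, depending only on $K$, with the following property. Let $n_*\le n\le\log d$. For every $\xi\in\mathbb B^d$ outside a set of relative volume at most $2^{-\sqrt d}$, and all $g,\varepsilon$ satisfying (4),*

$$\mathscr U_1(g,\xi,\varepsilon)\ge c\,d\,n\log n.$$

**Theorem 10.** *For $\xi\in\mathbb B^d$ and $0<\eta\le1$, the single unit in Theorem 6 can be produced by a one-channel network with $O\big(d\log d\,(\log^2d+\log(1/\eta))\big)$ units.*

**Corollary 11.** *For $d$ sufficiently large and $d^{-\alpha/2}\le\varepsilon\le1$,*

$$d\log d\,\log\log d\ \lesssim\sup_{g\in\mathrm{Lip}_\alpha,\ \xi\in\mathbb B^d}\mathscr U_1(g,\xi,\varepsilon)\ \lesssim\ d\log^3d.$$

*Remark 12.* Take $\sin(\xi\cdot x)$, the example in [1, Remark 8], with $\varepsilon=1/2$. For all but a vanishing fraction of directions, two channels need $\Theta(d\log d)$ units. Further channels gain at most a constant factor, while one channel loses an unbounded factor.

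### 2.3. Comparison and Discussion

The constructions in [1, 3], and the three-channel construction of a neuron by Yang, Feng and Zhou [4], use order $d$ layers of width about $d$. Li, Feng and Zhou [5] compute inner products exactly with $\log d$ layers of stride two and $O(\sqrt d)$ channels. Their networks have $O(d\log d)$ units, so the case $C\gtrsim\sqrt d$ of the second bound in Theorem 6 is due to them. Theorem 5 shows that their count cannot be improved, even by nonlinear networks that only approximate the ridge function.

Wang and Wu [6] prove that logarithmic depth is necessary and sufficient for universality of stride-two networks. They also explain that adding channels prevents loss of information under downsampling. A logarithmic depth bound does not give a superlinear bound on units, since a binary tree has only $O(d)$ nodes. The proof of Theorem 5 shows that compressing the input early cannot make a convolutional network that small. Lin, Shen and Li [7] separate one channel from two for universality of shift-invariant networks. In our model one channel is universal [2], and the separation is quantitative.

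The usual lower bounds for ReLU networks count linear pieces or estimate a VC dimension [8, 9]. Parameter counting does not give (6): a direction has $d$ degrees of freedom, and one layer of width $d$ already has as many free biases. Our proof eliminates the biases geometrically. Every linear region of a good approximant is thin in the direction $\xi$. If such a region has large volume, then $\xi$ is close to the span of a small set of its facet normals, whatever the facet offsets are. These normals depend only on the filters and on discrete data. We also use the loss of information at narrow layers, an idea familiar from minimal-width results [10].

To our knowledge, no superlinear lower bound on units was previously known for this problem.

## 3. Proofs of Main Results

A *pattern* $\pi$ with $j$ layers consists of the numbers $C_l$, the sets $S_l$, and a label "active" or "inactive" for every unit, for $l\le j$. A network and an input determine a pattern, in which a unit is active if its preactivation is positive.

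Given $\pi$, replace $\sigma$ by the identity at active units and by zero at inactive units. The preactivation of unit $u$ becomes $a_u(\theta)\cdot x-t_u$, where $\theta$ lists the filter coefficients of the first $j$ layers. The entries of $a_u(\theta)$ are polynomials of degree at most $j$. They are determined by $\pi$ and do not involve the biases. Put

$$R_\pi=\{x\in\Omega:\ a_u\cdot x\ge t_u\text{ for active }u,\ \ a_u\cdot x\le t_u\text{ for inactive }u\}.$$

This polytope contains all inputs with pattern $\pi$. Up to sign, its normals are the vectors $a_u$ and the coordinate vectors $e_i$. By induction on the layers, the replacement changes no unit on $R_\pi$.

Suppose that (3) and (4) hold. Then

$$|\xi\cdot(x-y)|\le2^{-n}\sqrt d\qquad\text{whenever }x,y\in R_\pi,\ x-y\in V, \tag{8}$$

in each of two cases:

- **(A)** $j=L$ and $V=\mathbb R^d$.
- **(B)** $j\le L$ and $V=\{a_u:u\text{ is active in layer }j\}^\perp$.

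Indeed, on the segment $[x,y]$ the output $F$ is affine in case (A) and constant in case (B). So $g$ is within $\varepsilon$ of an affine function between $\xi\cdot x$ and $\xi\cdot y$.

### 3.1. Auxiliary Lemmas

The first lemma eliminates the biases. Its proof uses a classical symmetrization by averaging [11] and Maurey's sampling argument [12].

**Lemma 13.** *Let $V\subset\mathbb R^d$ be a subspace of dimension $m\ge4$. Let $R=\{x:a_i\cdot x\le t_i,\ i\in I\}\subset\Omega$ be a polytope of volume at least $2^{d-H}$. If (8) holds with $R$ in place of $R_\pi$, then some $I'\subset I$ with $|I'|\le m/2$ satisfies*

$$\operatorname{dist}\big(\xi,\ V^\perp+\operatorname{span}\{a_i:i\in I'\}\big)\le2^{-n}\Theta^9,\qquad\Theta=7\cdot2^{H/m}\,\frac dm .$$

*Proof.* Put $\lambda=2^{-n}\sqrt d$. The projection of $\Omega$ onto $V^\perp$ is a zonotope. Its volume is $2^{d-m}$ times the sum of the absolute maximal minors of a matrix whose rows are an orthonormal basis of $V^\perp$. By Cauchy–Binet and Cauchy–Schwarz, this is at most

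$$2^{d-m}\binom dm^{1/2}\le2^{d-m}(ed/m)^{m/2}.$$

By Fubini's theorem, some slice $Z$ of $R$ parallel to $V$ has $\operatorname{vol}_mZ\ge2^{m-H}(ed/m)^{-m/2}$.

On the affine hull of $Z$, the function $z\mapsto\operatorname{vol}_m(Z\cap(2z-Z))$ vanishes outside $Z$ and has integral $2^{-m}(\operatorname{vol}_mZ)^2$. Hence, for some $z\in Z$, the set $Q=\{v\in V:z\pm v\in R\}$ satisfies

$$\operatorname{vol}_mQ\ge2^{-H}(ed/m)^{-m/2}. \tag{9}$$

Moreover, $Q\subset\Omega$ and $|\xi\cdot v|\le\lambda/2$ on $Q$.

Let $P$ be the orthogonal projection onto $V$, and discard the indices with $Pa_i=0$. For the other indices, $t_i-a_i\cdot z>0$ by (9). With $u_i=Pa_i/(t_i-a_i\cdot z)$ we have $Q=\{v\in V:|u_i\cdot v|\le1\text{ for all }i\}$. The $u_i$ span $V$ because $Q$ is bounded. The bipolar theorem gives

$$P\xi\in\tfrac\lambda2\operatorname{conv}\{\pm u_i\}. \tag{10}$$

Let $k=\lfloor m/4\rfloor\ge m/8$. Choose $u_{i_1},\dots,u_{i_k}$ in turn, each as far as possible from the span of its predecessors. Call these distances $r_1\ge\dots\ge r_k>0$, and let $Y$ be the span of the chosen vectors. Every $u_i$ is within $r_k$ of $Y$.

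The projection of $Q$ onto $Y$ lies in $\{y\in Y:|u_{i_j}\cdot y|\le1,\ j\le k\}$, whose volume is $2^k/\prod_jr_j\le(2/r_k)^k$. Each fibre lies in an $(m-k)$-dimensional ball of radius $\sqrt d$. Such a ball has volume at most $(2\pi ed/(m-k))^{(m-k)/2}\le(2\pi ed/m)^{m/2}$. Comparing with (9) and using $e\sqrt{2\pi}<7$, we get $(r_k/2)^k\le\Theta^m$. Thus $r_k\le2\Theta^8$.

By (10), the component of $P\xi$ orthogonal to $Y$ is a convex combination of the corresponding components of the vectors $\pm\frac\lambda2u_i$. These components have norm at most $\lambda\Theta^8$. Sample $k$ of them independently according to the convex weights. The sample mean has mean squared error at most $\lambda^2\Theta^{16}/k$. So $P\xi$ is within

$$\lambda\Theta^8/\sqrt k\le2^{-n}\Theta^8\sqrt{8d/m}\le2^{-n}\Theta^9$$

of the span of at most $2k\le m/2$ vectors $u_i$. Since $u_i\in V^\perp+\mathbb Ra_i$, the lemma follows. □

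The second lemma handles filters of arbitrary magnitude. We use Warren's theorem [13] in the following form (see [14]): $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(8e\Delta N)^v$ sign vectors in $\{-1,0,1\}^N$.

**Lemma 14.** *Let $A(\theta)$ be a matrix with $d$ rows whose entries are polynomials of degree at most $D\ge1$ in $\theta\in\mathbb R^p$. Let $1\le s\le d$ and $0<\eta\le1$. Consider the points of $\mathbb B^d$ within $\eta$ of the column space of some $A(\theta)$ of rank at most $d-s$. They lie in a set of relative volume at most*

$$(dD/\eta)^{12(p+1)}\big(4\eta\sqrt{d/s}\big)^s.$$

*Proof.* We may assume that $4\eta\sqrt{d/s}\le1$ and then, replacing $s$ by $\lceil s\rceil$, that $s$ is an integer.

For $t>0$, the entries of $AA^T(AA^T+tI)^{-1}$ lie in $[-1,1]$. They have the form $q_{ij}/q$, where $q=\det(AA^T+tI)>0$ and all $q_{ij},q$ are polynomials of degree at most $2dD$ in $(\theta,t)$. As $t\downarrow0$, the matrix tends to the orthogonal projector onto the column space of $A(\theta)$.

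Consider the at most $3d^3/\eta$ polynomials $q_{ij}-(k\eta/d)q$, where $k\in\mathbb Z$ and $|k|\le d/\eta$. For fixed $\theta$, their signs are constant for all small $t>0$. Classify $\theta$ by these signs. By Warren's theorem there are at most $(48ed^4D/\eta)^{p+1}\le(dD/\eta)^{12(p+1)}$ classes. Within a class, the projectors differ by at most $\eta/d$ in each entry, hence by at most $\eta$ in operator norm.

From each class that contains a matrix of rank at most $d-s$, choose one. The points in question lie within $2\eta$ of the chosen column spaces. Each such neighbourhood has relative volume at most

$$(2\eta)^s\frac{\operatorname{vol}\mathbb B^s\operatorname{vol}\mathbb B^{d-s}}{\operatorname{vol}\mathbb B^d}\le(2\eta)^s(ed/s)^{s/2},$$

because $\sqrt{s/d}\,\mathbb B^s\times\sqrt{1-s/d}\,\mathbb B^{d-s}\subset\mathbb B^d$. Finally, $2\sqrt e<4$. □

For the constructions, a *linear step* applies a multichannel convolution without bias or activation, *masks* (sets to zero) any chosen entries, and downsamples. Linear steps include the maps $y_i\mapsto ay_i+by_{i-1}$ and $y_i\mapsto ay_i+by_{i+1}$, also between channels, and appending a zero position. The entries of an array of width $W$ can be summed with $O(W)$ units, by repeatedly adding neighbours and keeping every second position.

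**Lemma 15.** *(a) Every sequence of linear steps starting from $x\in\Omega$ is realized, up to a constant added to each entry, by an MDCNN with the same widths and channel numbers.*

*(b) Suppose that the last layer of an MDCNN is one unit, equal to $t=\xi'\cdot x$ plus a constant. Then any output $\beta_0+\sum_{i=1}^T\beta_i\sigma(t-t_i)$ with $T\ge1$ can be obtained with $O(T)$ further units in one channel.*

*Proof.* (a) Proceed by induction. Constants from the previous layer are absorbed into the bias. All values are bounded on $\Omega$, so a sufficiently negative bias entry in (2) keeps a unit in the linear range of $\sigma$, as in [2]. A sufficiently positive entry switches the unit off.

(b) Form the array $(t,0,0)$. From $(t,0,a)$, the filter $(1,1)$ and a suitable bias give $(t,\sigma(t-t_i),a)$. The filter $(1,\beta_i)$, with the middle entry masked, then gives $(t,0,a+\beta_i\sigma(t-t_i))$. In one final layer, make the middle unit equal to 1. It supplies the constant term. □

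### 3.2. Proofs of Main Theorems

*Proof of Theorem 5.* Put

$$M=\kappa\min\big\{n,\max\{\log d,\ d/C^2\}\big\},\qquad\eta=2^{-n/2}.$$

We choose $\kappa>0$ small in terms of $K$, and then $n_*,d_*$ large. In particular, $M\ge1$. It suffices to bound the volume of the set of $\xi$ for which some network with $\mathscr U\le Md$ satisfies (3) for some $g,\varepsilon$ obeying (4).

Such a network has at most $2^{Md}$ patterns with $L$ layers, so one of them has $\operatorname{vol}R_\pi\ge2^{d-Md}$. Apply Lemma 13 in case (A). It places $\xi$ within $2^{-n}(7\cdot2^M)^9\le\eta$ of the span of at most $d/2$ of the vectors $e_i,a_u$.

*Discarding the later layers.* Examine the layers $l=1,2,\dots$ in order. If $d_l(K+1)^l\le d/4$, stop without retaining layer $l$. Otherwise retain it, and stop if $d_lC_l\le d/4$ or $l=L$.

The vectors $a_u$ of all later layers are linear combinations of those of layer $l$. At a stop of the first kind, layer $l$ depends on at most $d/4$ input coordinates, so its vectors lie in the span of at most $d/4$ vectors $e_i$. At a stop of the second kind, either layer $l$ has at most $d/4$ units or no later layer exists. In all cases, $\xi$ is within $\eta$ of the span of at most $3d/4$ vectors, each of which is an $e_i$ or the vector $a_u$ of a retained unit.

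At most $4M+1\le5M$ layers are retained. Each has $C_l\le Md/d_l\le4M(K+1)^{5M}$. Their number $p$ of filter coefficients therefore satisfies

$$p\le5M(K+1)\min\{C,\ 4M(K+1)^{5M}\}^2.$$

We claim that

$$12(p+1)\log(5Md/\eta)\le12(p+1)(n+\log d)\le nd/16. \tag{11}$$

The first inequality holds because $5M\le2^{n/2}$. If $M\le\kappa\log d$, then $p+1\le d^{2/3}$ for small $\kappa$ and large $d$, which gives the second. Otherwise $n>\log d$ and $M\le\kappa d/C^2$. Then $p\le5\kappa(K+1)d$, which also gives the second inequality.

*Counting.* A sequence of positive integers with sum at most $Md$ can be chosen in at most $2^{Md}$ ways. This applies to the retained widths and to the retained channel numbers. Given these, there are at most

- $2^{d+Md+5MK}\le2^{3Md}$ choices of downsampling sets,
- $2^{Md}$ choices of labels, and
- $2^{d+Md}\le2^{2Md}$ choices of spanning vectors.

Each of these at most $2^{8Md}$ combinations defines a polynomial matrix of degree at most $5M$, with at most $3d/4$ columns. By (11) and Lemma 14 with $s=d/4$, the directions in question lie in a set of relative volume at most

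$$2^{8Md}\,2^{nd/16}\,(8\eta)^{d/4}\le2^{d(8\kappa n-n/16+3/4)}\le2^{-d}.$$

Outside this set $\mathscr U_C>Md$, which proves (5). □

*Proof of Theorem 6.* We give one construction for each term of the minimum, using Lemma 15(a).

*The first term.* Take the least integer $N\ge1$ with $2^{1-N}\|\xi\|_1\le\eta$. Before round $r=0,1,\dots$, the first channel holds $\lceil d/2^r\rceil$ linear forms $y_i$ with $|y_i|\le2^r$ on $\Omega$. We attach to them a subvector $\beta$ of $\xi$. Initially $y=x$ and $\beta=\xi$.

Pair adjacent positions, leaving at most one unpaired. Name the positions of each pair $k,k'$ so that $|\beta_k|\ge|\beta_{k'}|$. Approximate $\beta_{k'}/\beta_k$, with $0/0=0$, to within $2^{-N-2r}$ by

$$\gamma=\pm\sum_{j=1}^{N+2r}\delta_j2^{-j},\qquad\delta_j\in\{0,1\}.$$

For each $j$, each sign and each of the two directions, perform two steps. The first copies $y$ into the second channel. It masks everything there except the positions $k'$ of pairs with this sign, this direction and $\delta_j=1$. The second step shifts that channel by one position and adds it, multiplied by $\pm2^{-j}$, to the first channel.

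These steps replace every $y_k$ by $y_k+\gamma y_{k'}$. Now delete the positions $k'$ and their coefficients. The round changes $\beta\cdot y$ by at most $\|\xi\|_12^{-N-r}$ on $\Omega$.

When one position remains, multiply it by its coefficient. The resulting form $\xi'\cdot x$ is within $\eta$ of $\xi\cdot x$ on $\Omega$, that is, $\|\xi'-\xi\|_1\le\eta$. The cost is $O\big(\sum_r(N+2r)d2^{-r}\big)=O(Nd)$.

*The second term.* Here $\xi'=\xi$. For $C=2$, follow [1]: in step $l\le d$, add $\xi_l$ times the first channel to the second, and shift the first channel to the left. The first position of the second channel ends with $\xi\cdot x$, at a cost of $O(d^2)$.

For $C\ge3$, let $q$ be the largest power of two with $2q+1\le C$ and $q\le\sqrt d$. As in [5, 6], halve the width and double the channels $\log q$ times. This stores $x$ in $q$ channels of width $W=\lceil d/q\rceil$, using at most $2d$ units per step.

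Now $\xi\cdot x=\sum_{i\le W}\ell_i$, where $\ell_i$ is a linear form in the $q$ entries at position $i$. One extra channel, masked outside position $i$, computes $\ell_i$. With $q$ extra channels we compute $q$ of these forms per step, and a last channel accumulates them. This takes $\lceil W/q\rceil+1$ steps of at most $6d$ units each. Finally, sum the last channel. The total is $O(d(\log d+d/q^2))$, and $d/q^2=O(1+d/C^2)$. □

*Proof of Theorem 9.* A layer with one channel can differ from a full convolution in many places only by losing many dimensions. We show that this loss must grow slowly.

Put $M=10^{-3}n\log n$, $\eta=2^{-n/2}$ and $m_0=2^{-n/320}d\ge d^{319/320}$. Since $d\ge2^{n_*}$, for large $n_*$ we have $M\ge1$ and $3MK+1\le m_0\le d/2$.

Call a pattern *admissible* if it has one channel, between 1 and $3M$ layers, and at most $Md$ units. For such a pattern define

$$z_l=d+Kl+1-\#\{\text{active units in layer }l\}\in[1,2d],$$

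$$H(\pi)=\sum_l\varphi(z_l),\qquad\varphi(z)=z\log(64d/z).$$

The function $\varphi$ is increasing on $(0,2d]$.

Given the earlier layers, layer $l$ is specified by marking some of its $d_{l-1}+K\le d+Kl$ available positions as deleted or inactive. Fewer than $z_l$ positions are marked. So at most $2^z\sum_{i\le z}\binom{2d}i\le(4ed/z)^z$ choices have $z_l=z$. Since $\sum_{z\ge1}(e/16)^z<1/4$, we obtain the Kraft-type inequality

$$\sum_{\pi\text{ admissible}}2^{-H(\pi)}\le\sum_{j\ge1}4^{-j}=\frac13. \tag{12}$$

In particular, at most $2^h$ admissible patterns have $H(\pi)\le h$.

*The exceptional directions.* Take an integer $m\in[m_0,d]$, an admissible $\pi$ with $H(\pi)\le nm/40$, and any $\theta$. Select at most $m/2$ of the vectors $e_i,a_u(\theta)$. Add either none or all of the vectors $a_u(\theta)$ of the active units in the last layer of $\pi$. If the resulting span has codimension at least $m/2$, call every $\xi\in\mathbb B^d$ within $\eta$ of it *exceptional*.

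Apply Lemma 14 with $p\le3M(K+1)$, $D=3M$ and $s=m/2$. Its first factor is $2^{O(\log^3d)}\le2^m$. So the directions arising from a given $m$ lie in a set of relative volume at most

$$2^{nm/40}\cdot2\,(4eMd/m)^{m/2}\cdot2^m\big(4\eta\sqrt{2d/m}\big)^{m/2}.$$

Since $d/m\le2^{n/320}$, the logarithm of this quantity is at most

$$m\Big(\frac n{40}+\frac n{640}+\frac n{1280}-\frac n4+O(\log n)\Big)\le-\frac{nm}8.$$

Summing over $m\ge m_0$ gives a total of at most $2^{-\sqrt d}$.

*Consequences for other directions.* Let $\xi$ be nonexceptional, and suppose that a one-channel network with $\mathscr U\le Md$ satisfies (3). Let $J$ be its first layer with $d_J\le d/2$, or put $J=L$ if there is none. Then $J\le2M+1\le3M$.

By (12), the regions with at most $J$ layers and $\operatorname{vol}R_\pi<2^{d-H(\pi)}$ cover at most a third of $\Omega$. Choose an input outside them. Let $\pi_j$ be its pattern with $j$ layers, and put $H_j=H(\pi_j)$ and $H_0=0$. Then $\operatorname{vol}R_{\pi_j}\ge2^{d-H_j}$ for all $j\le J$.

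Let $V$ be a subspace as in (A) or (B) for $\pi_j$, with dimension $m\ge m_0$. Then

$$H_j>nm/40. \tag{13}$$

Otherwise Lemma 13 would make $\xi$ exceptional, because $2^{-n}(7\cdot2^{n/40+n/320})^9\le\eta$.

In case (B) we have $m\ge z_j-Kj-1\ge z_j-m_0$. If $z_j\ge2m_0$, this gives $m\ge z_j/2\ge m_0$. At $j=J$, one of the two cases applies with $m\ge d/2$. Hence (13) yields

$$z_j\le\max\{2m_0,\ 80H_j/n\}\quad(j\le J),\qquad80H_J/n\ge d. \tag{14}$$

*The growth estimate.* Put

$$y_j=\min\big\{2d,\max\{2m_0,80H_j/n\}\big\},\qquad\omega_j=\log(64d/y_j).$$

Then $z_j\le y_j$, $\omega_j\le\omega_0=5+n/320$ and $\omega_J\le6$. Moreover,

$$y_j-y_{j-1}\le\frac{80}n\varphi(z_j)\le\frac{80\,\omega_j}n\,y_j.$$

For large $n$ we have $80\omega_j/n\le1/2$. Since $-\log(1-t)\le2t$ on $[0,1/2]$,

$$\omega_{j-1}-\omega_j=\log(y_j/y_{j-1})\le160\,\omega_j/n.$$

Therefore

$$\frac n{320}\le\omega_0\le6\Big(1+\frac{160}n\Big)^{3M}\le6e^{0.48\log n}\le6n^{0.7}.$$

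This is false for large $n$. Hence $\mathscr U_1>Md$. □

*Proof of Theorem 10.* Append five zeros to $x$. Until the final summation, every step has width $d+5$ and the form $y_i\mapsto y_i+\tau y_{i-1}$, followed by masking. We use the spare positions to free further positions, and so double the workspace repeatedly.

A *run* is a designated interval of occupied positions with a zero position on each side. Position 0 counts as zero. A step turns a run $(y_1,\dots,y_q)$ into the $q+1$ entries

$$(y_1,\ y_2+\tau y_1,\ \dots,\ y_q+\tau y_{q-1},\ \tau y_q).$$

Different runs do not overlap after this expansion. We use two kinds of steps.

*(I) $\tau=-1$.* The new entries sum to zero. If any one is masked, each old entry is still, up to sign, a sum of surviving entries, taken from the left or from the right. Masking the last entry keeps the run in place. Masking the first moves it one position to the right. Masking an inner entry splits it in two. A linear form in the old entries can be rewritten in the new ones, with the $\ell_1$ norm of its coefficients multiplied by at most $d$. The largest entry at most doubles.

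*(II) $|\tau|<1$, with the last entry masked.* This is an invertible bidiagonal map. The coefficient norm grows by a factor of at most $(1-|\tau|)^{-1}$, and the largest entry by at most $1+|\tau|$.

Runs stay in place unless we say otherwise. A run of length one that stays in place keeps its value.

At the start of each *stage*, the array is a concatenation of *cells*

$$(y_1,\dots,y_q,\ 0,\ u,\ v,\ a,\ 0),\qquad q\ge0,\quad u=v=0.$$

We call the $y_i$ data and $a$ an accumulator. Initially there is one cell, with data $x$ and $a=0$. For a constant $\Gamma$ fixed below, we maintain an identity

$$\xi\cdot x=\sum_{\text{data}}\beta_iy_i+\Gamma\sum_{\text{cells}}a+E(x), \tag{15}$$

starting with $\beta=\xi$ and $E=0$. Steps (I) and (II) on the data change the $\beta_i$ but not $E$.

*Absorbing one entry.* Using steps (I), split off a run of length one from the right end of the data and move it to $u$. If only one data entry remains, just move it. Let $\beta$ be its coefficient in (15). Choose $\gamma=\pm\sum_{j\le N}\delta_j2^{-j}$, with $\delta_j\in\{0,1\}$, within $2^{-N}$ of $\beta/\Gamma$. For every $j\le N$ and each sign, perform two steps:

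1. Take $\tau=2^{-j/2}$. Leave $v$ unmasked exactly in the cells where $\gamma$ has this sign and $\delta_j=1$. In those cells $v$ becomes $2^{-j/2}u$.
2. Take $\tau=\pm2^{-j/2}$ and mask $v$. In the same cells, $a$ increases by $\pm2^{-j}u$.

The zero positions stay masked, $u$ is unchanged, and the other data undergo steps (II). Altogether $a$ increases by $\gamma u$. Finally, mask $u$ and drop its term from (15). Any set of cells can perform this operation simultaneously.

*One stage.* A cell with $q\le6$ absorbs all its data. A cell with $q\ge7$ absorbs five entries, which frees five positions at the right end of its data. It then splits the remaining data into runs of lengths $\lfloor(q-5)/2\rfloor$ and $\lceil(q-5)/2\rceil$, and moves the right run four more positions. The right run now ends where the data originally ended. The five zeros between the runs become the last five positions of a new cell. Each stage at least halves the data lengths, so no data remain after $\lceil\log d\rceil$ stages.

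*Error and cost.* An absorbed entry travels at most seven positions. So a stage has $O(1)$ steps (I) and at most six absorptions, each with $O(N)$ steps (II). The product $\prod_{j\ge1}(1-2^{-j/2})^{-1}$ is finite. Hence some $\Gamma=2^{O(\log^2d)}$, independent of $N$, bounds both $\sum_i|\beta_i|$ and the absolute values of all data entries at all times.

With this $\Gamma$ we have $|\beta/\Gamma|\le1$, so $\gamma$ exists. Each of the $d$ absorbed entries changes $E$ by at most $\Gamma^22^{-N}$. Take

$$N=\lceil\log(d\Gamma^2/\eta)\rceil=O(\log^2d+\log(1/\eta)).$$

At the end, sum the array and multiply by $\Gamma$. The result is a linear form within $\eta$ of $\xi\cdot x$ on $\Omega$. By Lemma 15(a), the cost is $O(dN\log d)$ units. □

*Proofs of Corollaries 7 and 11.* For the lower bounds on $\mathrm{Lip}_\alpha$, apply Theorems 5 and 9 to $g_\varepsilon$ with $n=\frac12\log d-O(1)$.

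For the upper bounds, take $\eta=(\varepsilon/2)^{1/\alpha}$ in Theorem 6 or Theorem 10. Replacing $\xi$ by $\xi'$ changes the ridge function by at most $\varepsilon/2$. The piecewise linear interpolant of $g$ on $[-\sqrt d-1,\sqrt d+1]$, with mesh at most $\eta$, also has error at most $\varepsilon/2$. It needs $O(\sqrt d/\eta)=O(d)$ pieces, and Lemma 15(b) realizes it with $O(d)$ units.

It remains to prove (7). Theorem 5 with $n=\frac12\log(d/(8\varepsilon))$ gives the first term of the lower bound. For the second, take $\xi=e_1$. At most $2^{\mathscr U}$ regions cover the segment $[-e_1,e_1]$, and each meets it in length at most $\sqrt{8\varepsilon}$. Together with $\mathscr U\ge1$, this gives $\mathscr U\gtrsim\log(1/\varepsilon)$.

For the upper bound, use Theorem 6 with $\eta=\varepsilon/(6\sqrt d)$. Then $t=\xi'\cdot x$ satisfies $|t^2-(\xi\cdot x)^2|\le\varepsilon/2$. Put $\rho=\sqrt d+1$, $s=(t+\rho)/(2\rho)\in[0,1]$ and $\Lambda(s)=2\sigma(s)-4\sigma(s-\frac12)$. Yarotsky's expansion [8] gives

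$$t^2=\rho^2\Big(1-4\sum_{k\ge1}4^{-k}\Lambda^{\circ k}(s)\Big).$$

Truncating after $O(\log(d/\varepsilon))$ terms costs at most $\varepsilon/2$. Each term needs one layer of width one with three channels: two for $\Lambda$ and one for the partial sum. One more layer supplies the constant. □

## 4. Conclusion and Future Work

For fixed filter size and accuracy, the worst-case cost of Lipschitz-$\alpha$ ridge functions on the cube, with $\xi\in\mathbb B^d$, can be reduced from order $d^2$ to order $d\log d$ units, and no further. Two channels reach this order and one channel does not. This confirms, in terms of computation units, the advantage of multiple channels suggested in [1].

We have not determined the exact order for one channel, which lies between $d\log d\log\log d$ and $d\log^3d$. We also do not know whether $d\log d$ is attainable with boundedly many channels when each bias is constant across positions. Finally, our lower bounds hold for most directions but do not exhibit an explicit one.
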